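# Stability thresholds of a divisive normalization circuit with unit-norm recurrent weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent circuit is easier to train and interpret when its stability is known in advance. Rawat, Heeger and Martiniani proved that ORGaNICs, a circuit model of divisive normalization, is always locally stable when its recurrent matrix is the identity. They conjectured that a stable fixed point survives for every recurrent matrix of norm one and every input of norm at most one. We determine how much of this conjecture holds, for a constant input $u$ and a semisaturation constant $s$ common to all neurons.

Suppose that all normalization weights equal one and that the inhibitory neurons share a time constant at least **half** the largest excitatory one. We prove that a locally stable fixed point then exists whenever $s^2+\|u\|^2<1$, in any dimension and for any recurrent matrix of norm at most one. The ratio $1/2$ is optimal. For homogeneous time constants with a fixed ratio $\tau<1/2$, the input strength up to which stability is guaranteed is asymptotic to $\sqrt{32/3}\,(1-2\tau)^{-2/3}s^{1/3}$ as $s\to0$. With arbitrary time constants it is asymptotic to $2\sqrt s$, and to $2\sqrt2\,s$ if the shared pool may also have unequal weights in $[0,1]$. The matching counterexamples have at most three principal neurons, a unique and unstable fixed point, and an orthogonal recurrent matrix arbitrarily close to the identity.

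## 1 Introduction

Models of cortical circuits combine strong recurrent excitation with expansive nonlinearities, so their stability cannot be taken for granted. A guarantee is most useful when it depends on a constraint that is easy to impose during learning, such as a bound on the norm of the recurrent weight matrix.

Divisive normalization (DN), in which the response of a neuron is scaled down by the pooled activity of others, is found throughout the brain [1]. Oscillatory recurrent gated neural integrator circuits (ORGaNICs) produce DN by letting inhibitory neurons control the gain of the recurrent connections [2, 3]. Rawat et al. [4] proved that this circuit is locally stable for all parameters when the recurrent matrix is the identity. Their Conjecture 5.3 asserts that an asymptotically stable fixed point exists whenever the recurrent matrix has largest singular value one and the input drive has norm at most one.

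Read literally, the conjecture fails for a simple reason: an input of norm exactly one can leave the circuit with no fixed point (Section 4). The substantive question is how much input the circuit is guaranteed to tolerate. For a class of circuits with recurrent norm at most one, we define the *critical input* $U(s)$ as the infimum of the input norms at which some member, of any size, has no asymptotically stable fixed point. Here $s$ is the effective semisaturation constant.

We prove the following results, where $\sim$ means that the ratio tends to one as $s\to0$.

| Normalization weights | Time constants | Critical input | Theorem |
|---|---|---|---|
| All equal to one | Common $\tau_a\ge\frac12\max_i\tau_{y,i}$ | $\sqrt{1-s^2}\le U\le1$ for $s<1$ | 4.2 |
| All equal to one | Common $\tau_y$ and $\tau_a$, fixed ratio $\tau=\tau_a/\tau_y<\frac12$ | $U\sim\sqrt{32/3}\,(1-2\tau)^{-2/3}s^{1/3}$ | 4.3 |
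| All equal to one | Arbitrary | $U\sim2\sqrt s$ | 5.2 |
| Identical rows, entries in $[0,1]$ | Arbitrary | $U\sim2\sqrt2\,s$ | 5.2 |
| Any entries in $[0,1]$ | Arbitrary | $s\le U\le(2\sqrt2+o(1))s$ for $s\le\frac12$ | 5.3 |

The first row confirms the conjecture, with asymptotically the conjectured constant, for a class that includes equal time constants and allows nonsymmetric and non-normal recurrence. The other rows quantify what is lost outside this class. In the last setting we also prove that the fixed-point iteration of [4] converges for inputs of norm at most $s$.

## 2 Related Work

**Stability of ORGaNICs:** The closest work is [4], which proves stability for identity recurrence in any dimension and for one principal neuron with any positive recurrent weight. Its evidence for the conjecture in higher dimensions is numerical. Morone et al. [5] studied random recurrent matrices by simulation and perturbation theory. They found stability well beyond the limit of the linear model, with critical slowing down before it is lost. McClain et al. [6] analyzed a related single-pool circuit with symmetric recurrence and no constant input, by diagonalizing the recurrent matrix. Our bounds hold for every matrix in the unit ball, so they cannot rely on randomness, symmetry or proximity to the identity.

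**Time constants and frequency-domain methods:** In the stabilized supralinear network, stability is favored by fast inhibition [7]. The condition we find points in the opposite direction. Our proof combines the real and imaginary parts of a transfer function in the spirit of the Popov criterion [8]. It uses the standard center manifold reduction [8] at degenerate fixed points. Appendix B uses the fact that a Blaschke factor of a contraction is a contraction, which goes back to von Neumann [9].

## 3 Model description

We study the main model of [4], with $n$ principal neurons $y$ and $n$ inhibitory neurons $a$:

$$
\begin{aligned}
\tau_y\odot\dot y&=-y+u+\big(\mathbf 1-\sqrt{\lfloor a\rfloor}\big)\odot Ry,\\
\tau_a\odot\dot a&=-a+s^2\mathbf 1+W\big(y^2\odot\lfloor a\rfloor\big).
\end{aligned}\tag{1}
$$

Products $\odot$, powers and rectification $\lfloor\cdot\rfloor$ act entrywise, and all time constants are positive. In the notation of [4], $R=W_r$, $u=b\odot z$ and $s=b_0\sigma>0$. We write $D(x)$ for the diagonal matrix with diagonal $x$, and $T=D(\tau_y)$. Unmarked norms are Euclidean or spectral.

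Unless stated otherwise, $\|R\|\le1$ and $0\le W_{ij}\le1$. The upper bound on $W$ only fixes units, because $(y,u,W)\mapsto(\sqrt c\,y,\sqrt c\,u,W/c)$ preserves Eq. 1.

At a fixed point, $m_i=\sqrt{a_i}\ge s$, so the vector field is smooth nearby. Set $M=D(m)$, $G=I-M$, $L=I-GR$ and $v=Ry$. The fixed-point equations are

$$
Ly=u,\qquad m_i^2=s^2+\sum_jW_{ij}m_j^2y_j^2.\tag{2}
$$

In the coordinates $(y,m)$, an eigenvector $(\xi,\mu)$ of the Jacobian with eigenvalue $\lambda$ satisfies

$$
(\lambda T+L)\xi=-v\odot\mu,\tag{3}
$$

$$
(1+\lambda\tau_{a,i})\,m_i\mu_i=\sum_jW_{ij}m_jy_j\,(m_j\xi_j+y_j\mu_j).\tag{4}
$$

We call the pool *shared* if $W=\mathbf 1w^\top$, and *uniform* if also $w=\mathbf 1$. For a shared pool, all the $m_i$ at a fixed point equal one scalar $m$, and we write $g=1-m$. If $0<m\le1$ and $\operatorname{Re}\lambda\ge0$, then

$$
\operatorname{Re}\langle x,(\lambda T+L)x\rangle\ge m\|x\|^2\qquad(x\in\mathbb C^n).\tag{5}
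$$

Thus $\lambda T+L$ is invertible, and $y(m)=L^{-1}u$ has norm at most $\|u\|/m$. The fixed points with $m\le1$ are the solutions of

$$
F(m):=\frac{s^2}{m^2}+\sum_jw_j\,y_j(m)^2=1.\tag{6}
$$

Suppose $s^2+\|u\|^2<1$. On $(0,1]$, the rational function $F$ exceeds one for $m<s$ and is below one for $m>\sqrt{s^2+\|u\|^2}$. Hence there is a fixed point with

$$
s\le m\le\sqrt{s^2+\|u\|^2}\tag{7}
$$

at which $F-1$ changes sign from positive to negative. We call such a fixed point *descending*.

## 4 Stability analysis for a common inhibitory time constant

Suppose the pool is shared and $\tau_{a,i}=\tau$ for all $i$. The differences $a_i-a_j$ then decay at rate $1/\tau$. On the invariant set $a=m^2\mathbf 1$, Eq. 1 becomes

$$
T\dot y=u-Ly,\qquad 2\tau\dot m=m\Big(\frac{s^2}{m^2}+\sum_jw_jy_j^2-1\Big).\tag{8}
$$

By a Schur complement, the characteristic polynomial of the full Jacobian is a constant multiple of $(1+\tau\lambda)^{n-1}\det(\lambda T+L)\,\chi(\lambda)$, where

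$$
\chi(\lambda)=\tau\lambda+\frac{s^2}{m^2}+m\,(w\odot y)^\top(\lambda T+L)^{-1}v.\tag{9}
$$

For $m\le1$, the eigenvalues in the closed right half-plane are therefore exactly the zeros of $\chi$ there. Since $y'(m)=-L^{-1}v$, we have $\chi(0)=-mF'(m)/2$, which is nonnegative at a descending fixed point.

Define $\psi(\omega)=\operatorname{Im}\chi(i\omega)/\omega$, with $\psi(0)=\chi'(0)$. The following criterion is proved in Appendix A.

**Lemma 4.1.** *For a uniform pool with a common inhibitory time constant, a descending fixed point is asymptotically stable unless some real $\omega$ satisfies both $\operatorname{Re}\chi(i\omega)\le0$ and $\psi(\omega)\le0$.*

We now show that slow inhibition rules out such a frequency.

**Theorem 4.2.** *Let the pool be uniform, $\|R\|\le1$ and $s^2+\|u\|^2<1$. Suppose the inhibitory neurons share a time constant $\tau_a\ge\frac12\max_i\tau_{y,i}$. Then every descending fixed point is asymptotically stable. In particular, an asymptotically stable fixed point exists.*

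*Proof.* Rescale time so that $\max_i\tau_{y,i}=1$. Then $0\prec T\preceq I$ and $\tau\ge1/2$. Write

$$
(i\omega T+L)^{-1}v=\alpha-i\omega\gamma,
$$

where the real vectors $\alpha,\gamma$ are defined at $\omega=0$ by continuity. Separating real and imaginary parts gives

$$
L\alpha+\omega^2T\gamma=v,\qquad L\gamma=T\alpha.
$$

Introduce

$$
P=(1+g)\alpha-2m\gamma,\qquad\Omega=(1+g)\omega^2,\qquad V=2m\alpha+\Omega\gamma.
$$

Then $LP=(1+g)v-TV$, or equivalently

$$
P+TV=R\big((1+g)y+gP\big).\tag{10}
$$

We claim that $\|P+TV\|\ge\|P\|$. Expanding,

$$
\|P+TV\|^2-\|P\|^2=4mA_0+2\Omega A_1+\Omega^2\|T\gamma\|^2,
$$

with $A_0=\langle P,T\alpha\rangle+m\|T\alpha\|^2$ and $A_1=\langle P,T\gamma\rangle+2m\langle T\alpha,T\gamma\rangle$. Using $T\succeq T^2$, $T\alpha=L\gamma$ and Eq. 5, we find

$$
\begin{aligned}
A_0&\ge2\|L\gamma\|^2-2m\|\gamma\|\,\|L\gamma\|\ge0,\\
A_1&=(1+g)\langle L\gamma,\gamma\rangle-2mg\langle R\gamma,T\gamma\rangle\ge m(1-g)\|\gamma\|^2\ge0.
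\end{aligned}
$$

This proves the claim. Since $\|R\|\le1$, Eq. 10 now gives $\|P\|\le\|(1+g)y+gP\|$. Squaring, dividing by $1+g$ and rearranging yields

$$
m\|P+y\|^2\le2\|y\|^2+2\langle y,P\rangle.
$$

Hence $\langle y,P\rangle\ge-\|y\|^2>-1$, the last step by Eq. 6.

By Eq. 9, $\operatorname{Re}\chi(i\omega)=s^2/m^2+m\langle y,\alpha\rangle$ and $\psi(\omega)=\tau-m\langle y,\gamma\rangle$. Therefore

$$
\frac{1+g}{m}\operatorname{Re}\chi(i\omega)+2\psi(\omega)=\frac{(1+g)s^2}{m^3}+2\tau+\langle y,P\rangle>2\tau-1\ge0,
$$

and Lemma 4.1 applies. ∎

Theorem 4.2 contains three constants, and none can be improved uniformly in $s$.

For the input bound, take $R=\operatorname{diag}(1,0)$ and $u=(0,1)$. A fixed point would have $y_2=1$, contradicting $m^2=s^2+m^2\|y\|^2$. Thus $U(s)\le1$.

For the recurrent norm, let $Q_\theta$ denote the planar rotation by $\theta$. Take $u=0$ and $R=cQ_\theta$, with $c>1$ and $0<\theta<\pi/2$. The only fixed point is $y=0$, $m=s$. For small $s$ and $\theta$ we have $(1-s)c\cos\theta>1$, so the decoupled Jacobian block $-T^{-1}L$ has positive trace.

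The ratio $1/2$ is more delicate. Below it, the critical input tends to zero with $s$ (Appendix B).

**Theorem 4.3.** *Fix $0<\tau<1/2$. For circuits with a uniform pool, a common excitatory time constant $\tau_y$ and a common inhibitory time constant $\tau\tau_y$,*

$$
U(s)\sim\sqrt{\frac{32}{3}}\;\frac{s^{1/3}}{(1-2\tau)^{2/3}}\qquad(s\to0).
$$

*The upper bound is approached by circuits with $n=3$ whose only fixed point is linearly unstable, and whose recurrent matrices are rotations tending to the identity.*

## 5 Stability analysis for arbitrary time constants

We now allow all $2n$ time constants to differ. Eq. 9 no longer applies, but instability still forces an inequality in which no time constant appears (Appendix C.1).

**Lemma 5.1.** *Let the pool be shared. If the Jacobian at a fixed point with $m\le1$ has an eigenvalue with nonnegative real part, then*

$$
\frac{4\beta s^2}{m^2}\le\|w\odot y-\beta v\|^2\qquad\text{for every }\beta\ge\tfrac14.
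$$

For a uniform pool, take $\beta=1$. Since $\|v\|\le\|y\|$ and $m^2\|y\|^2=m^2-s^2$, such a fixed point satisfies

$$
\|u\|^2=g\|y-v\|^2+m\|y\|^2-gm\|v\|^2\ge\frac{4gs^2}{m^2}+m^2-s^2\ge4s\sqrt g-s^2.\tag{11}
$$

For a general shared pool with $m\le1/2$, take $\beta=g/2$. The vector $2w\odot y-gv=(2w-\mathbf 1)\odot y+u$ has norm at most $\|u\|/m+\|u\|$. Hence

$$
\|u\|^2\ge\frac{8gs^2}{(1+m)^2}.\tag{12}
$$

Consider circuits with no asymptotically stable fixed point, and let $s,\|u\|\to0$. At a descending fixed point the Jacobian has an eigenvalue with nonnegative real part, and $m\to0$ by Eq. 7. Eqs. 11 and 12 then give the lower bounds in the next theorem. Matching examples are constructed in Appendix C.2.

**Theorem 5.2.** *Allow arbitrary time constants, and let $s\to0$.*

1. *For uniform pools, $U(s)\sim2\sqrt s$.*
2. *For shared pools with $w\in[0,1]^n$, $U(s)\sim2\sqrt2\,s$.*

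*The upper bounds are approached with $n=2$ and $n=3$, respectively, by circuits whose only fixed point is linearly unstable, and whose recurrent matrices are rotations tending to the identity. In the second case this fixed point satisfies the normalization equation $y=u/\sqrt{s^2\mathbf 1+Wu^2}$ exactly.*

Giving each neuron its own pool does not lower the order of the threshold any further (Appendix D).

**Theorem 5.3.** *Let $W\in[0,1]^{n\times n}$, $\|R\|\le1$ and $\|u\|\le s\le1/2$. Exactly one fixed point has $m\in[s,3s/2]^n$, and it is asymptotically stable for all time constants. The iteration in Algorithm 1 of [4] converges to it geometrically.*

In particular, the conjecture holds as stated when $\sigma=1$, $b=b_0\le1/2$ is common to all neurons, and the normalization weights are at most one. The upper bound in the last row of the table follows from Theorem 5.2.

## 6 Discussion

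**Summary:** With a uniform pool, a common inhibitory time constant at least half the excitatory ones, and $s^2+\|u\|^2<1$, the stability theorem of [4] extends from the identity to the whole unit ball of recurrent matrices. Without conditions on the time constants, it extends to no neighborhood of the identity uniformly in $s$, even for orthogonal matrices and weak inputs.

**Mechanism:** The two-neuron example of Appendix C.2 shows how inhibition can destabilize the circuit. The response of one neuron and its recurrent drive have opposite signs, so lowering the recurrent gain increases its activity. If the other neuron is too slow to compensate, the normalization loop provides positive feedback.

**Limitations:** Our results concern local stability of Eq. 1 with constant input and a common $s$. They do not cover the rectified or discretized models of [4]. The three power laws are asymptotic worst-case statements, and typical circuits may tolerate much stronger input. The examples in Theorem 5.2 use one very slow neuron. We do not identify the long-time behavior of the counterexamples, and all results are analytical, with no simulations.

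**Future work:** For general normalization matrices we have located the leading constant only between $1$ and $2\sqrt2$. It would also be useful to bound the basins of attraction in Theorem 4.2.

## Appendix A. Frequency criterion

*Proof of Lemma 4.1.* Assume that no such $\omega$ exists. Then $\chi(0)\ge0$ and $\chi(i\omega)\notin(-\infty,0]$ for $\omega\ne0$. By Eq. 9, $\operatorname{Re}\chi>0$ on all sufficiently large right semicircles.

For each $\delta>0$, the function $\chi+\delta$ therefore avoids $(-\infty,0]$ on the boundary of every large right half-disc. By the argument principle, it has no zero in the right half-plane. By the open mapping theorem, $\chi$ has no zero in the open right half-plane. If $\chi(0)>0$, all eigenvalues have negative real part and we are done.

If $\chi(0)=0$, the hypothesis gives $\chi'(0)>0$. Zero is then a simple eigenvalue, and all others have negative real part. The center manifold theorem [8, Section 8.1] provides a locally invariant curve tangent to the null vector. The fixed point is asymptotically stable if it is so for the flow on this curve.

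We take the curve inside the invariant set of Eq. 8. The null vector is $(-L^{-1}v,1)$, so the curve is a graph $y=Y(m)$, with flow $\dot m=f(m)$. The first part of Eq. 8 gives $Y-y(m)=-L^{-1}TY'f$. Substituting into the second part,

$$
f(m)\Big[\frac{2\tau}{m}+\big(Y+y(m)\big)^\top L^{-1}TY'\Big]=F(m)-1.
$$

At the fixed point $Y'=-L^{-1}v$, and the bracket equals $2\chi'(0)/m>0$. Thus $f$, like $F-1$, changes sign from positive to negative, which gives asymptotic stability. ∎

## Appendix B. Critical input for fast inhibition

We prove Theorem 4.3, with time rescaled so that $T=I$.

### B.1 Lower bound

Consider any sequence of circuits with no asymptotically stable fixed point, with $s\to0$ and $\|u\|=O(s^{1/3})$. Choose a descending fixed point, so that $m\to0$. By Lemma 4.1, some $\omega$ satisfies $\operatorname{Re}\chi(i\omega)\le0$ and $\psi(\omega)\le0$.

Set

$$
\epsilon=1-g^2,\qquad k=\frac{gs^2}{m^3},\qquad H=(L^2+\omega^2I)^{-1},\qquad h_j=y^\top L^jHy.
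$$

Then $h_2=\|y\|^2-\omega^2h_0$ and $h_3=y^\top u-\omega^2h_1$. Since $gR=I-L$,

$$
g\,y^\top(i\omega I+L)^{-1}Ry=(h_1-h_2)-i\omega(h_0-h_1).
$$

The two conditions on $\omega$ therefore read

$$
h_2-h_1\ge k,\qquad h_0-h_1\ge g\tau/m.\tag{13}
$$

Let $z=g/(1+i\omega)$. The matrix $B_z=(R-zI)(I-\bar zR)^{-1}$ is a contraction, because

$$
\|x-\bar zRx\|^2-\|Rx-zx\|^2=(1-|z|^2)\big(\|x\|^2-\|Rx\|^2\big)\ge0.
$$

Thus $B=B_zB_{\bar z}$ is a real contraction. Direct multiplication gives

$$
I-B=\frac{\epsilon+\omega^2}{g^2}X,\qquad X=g^2(I-R^2)H=(2L-L^2-\epsilon I)H.
$$

From $\|B^\top y\|\le\|y\|$ we obtain $(\epsilon+\omega^2)\|X^\top y\|^2\le2g^2\,y^\top Xy$. In particular $y^\top Xy\ge0$, and by Cauchy–Schwarz,

$$
(\epsilon+\omega^2)(y^\top Xu)^2\le2\|u\|^2\,y^\top Xy.\tag{14}
$$

We estimate each factor. By Eq. 13,

$$
0\le y^\top Xy=2h_1-h_2-\epsilon h_0\le(1-\epsilon)h_1.
$$

Hence $h_1\ge0$, $h_0\ge g\tau/m$ and $h_1\le h_2\le\|y\|^2\le1$. Put $\tau'=g(1+g)\tau/2$, so that $\tau'\to\tau$ and $\epsilon h_0\ge2\tau'$. Using Eq. 13 again,

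$$
0\le y^\top Xy\le h_2-2k-\epsilon h_0\le h_2(1-2k-2\tau').\tag{15}
$$

It follows that $h_2\ge\epsilon h_0\ge2\tau'$, so $h_2$ is bounded away from zero. It also follows that $2k\le1$, so $\|y\|^2=1-km/g\to1$. Consequently,

$$
y^\top Xu=2h_2-y^\top u+(\omega^2-\epsilon)h_1\ge2h_2-\|u\|-\epsilon=(2-o(1))h_2,
$$

$$
(\epsilon+\omega^2)h_2=\epsilon\|y\|^2+\omega^2(h_2-\epsilon h_0)\ge(2-o(1))m.
$$

Inserting these bounds and Eq. 15 into Eq. 14 gives

$$
\|u\|^2\cdot\frac{1-2\tau'-2gs^2/m^3}{m}\ge4-o(1).
$$

For $A,C>0$, the maximum of $(A-2C/m^3)/m$ over $m>0$ is $\frac38A^{4/3}C^{-1/3}$. Taking $A=1-2\tau'$ and $C=gs^2$, we conclude that

$$
\|u\|^2\ge\Big(\frac{32}{3}-o(1)\Big)(1-2\tau)^{-4/3}s^{2/3}.
$$

### B.2 Uniqueness of the fixed point

A counterexample must exclude every stable fixed point, including those with $m>1$. Write $\vartheta=2\sin(\theta/2)$.

**Lemma B.1.** *Let the pool be uniform, $R=1\oplus Q_\theta$ and $u=(u_0,u_\perp)$, with $0<\vartheta\le1$. If $4(s^2+u_0^2)>\vartheta^4\|u_\perp\|^2$, there is at most one fixed point. The same holds for $R=Q_\theta$, with $u_0=0$ and $u_\perp=u$.*

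*Proof.* The matrix $L$ is invertible for every $m>0$, so all fixed points solve Eq. 6, where

$$
F(m)=\frac{s^2+u_0^2}{m^2}+\frac{\|u_\perp\|^2}{m^2+(1-m)\vartheta^2}.
$$

For $m\ge\vartheta^2/2$, both denominators increase. For $m<\vartheta^2/2$,

$$
F'(m)\le-\frac{16(s^2+u_0^2)}{\vartheta^6}+\frac{4\|u_\perp\|^2}{\vartheta^2}<0.
$$

Thus $F$ is strictly decreasing. ∎

### B.3 Matching circuits

Let $\Delta=1-2\tau$ and fix $\beta>16/(3\Delta)$. For small $s$, choose

$$
m=2(s^2/\Delta)^{1/3},\qquad\vartheta^2=\beta m,\qquad R=1\oplus Q_\theta.
$$

Take $y=(y_0,y_\perp)$ with $y_0^2=\beta^3m$ and $\|y\|^2=1-s^2/m^2$, and define $u=Ly$. Then $(y,m)$ is a fixed point, and

$$
u_0^2=\vartheta^6,\qquad\|u_\perp\|^2=(m^2+g\vartheta^2)\|y_\perp\|^2\sim\vartheta^2.
$$

By Lemma B.1, it is the only fixed point for small $s$. Eq. 9 becomes

$$
\chi(\lambda)=\tau\lambda+\frac{s^2}{m^2}+\frac{my_0^2}{\lambda+m}+m\|y_\perp\|^2\,\frac{\lambda+m-(1+\lambda)\vartheta^2/2}{(\lambda+m)^2+g(1+\lambda)\vartheta^2}.
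$$

As $s\to0$, locally uniformly on $\operatorname{Re}\zeta>0$,

$$
\frac{\chi(m\zeta)}{m}\longrightarrow\tau\zeta+\frac\Delta8+\frac{\beta^3}{\zeta+1}+\frac{\zeta+1}{\beta}-\frac12.
$$

Multiplied by $\zeta+1$, the limit is a quadratic with leading coefficient $\tau+1/\beta>0$ and linear coefficient $2/\beta-3\Delta/8<0$. It therefore has a root with positive real part. By Hurwitz's theorem, so does $\chi$ for all small $s$, and the fixed point is unstable.

Finally, $\|u\|^2\sim\beta m=2\beta\Delta^{-1/3}s^{2/3}$. Letting $\beta\downarrow16/(3\Delta)$ matches the lower bound. ∎

## Appendix C. Shared pools with arbitrary time constants

### C.1 Proof of Lemma 5.1

Let $p=w\odot y$. By Eq. 4, for every $i$,

$$
(1+\lambda\tau_{a,i})\mu_i=\sum_jp_j(m\xi_j+y_j\mu_j).
$$

If the right side vanished, then $\mu=0$, and $\xi=0$ by Eqs. 3 and 5. We may therefore scale the eigenvector so that the right side equals one. Since $\operatorname{Re}\lambda\ge0$, the numbers $t_i=\operatorname{Re}\mu_i$ satisfy $|\mu_i|^2\le t_i\le1$.

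Eqs. 3 and 5 give $m\|\xi\|^2\le-\operatorname{Re}\langle\xi,v\odot\mu\rangle$. Hence $\eta=m\xi+\frac12v\odot\mu$ satisfies $\|\eta\|^2\le\frac14\sum_jt_jv_j^2$. Using $\operatorname{Re}\langle p,\eta\rangle\le\|p\|^2/(4\beta)+\beta\|\eta\|^2$, we get

$$
1=\operatorname{Re}\langle p,\eta\rangle+\sum_jt_jp_j\Big(y_j-\frac{v_j}2\Big)\le\frac{\|p\|^2}{4\beta}+\sum_jt_j\Big(p_jy_j-\frac{p_jv_j}{2}+\frac{\beta v_j^2}{4}\Big).
$$

Because $p_jy_j\ge p_j^2$ and $\beta\ge1/4$, each bracket in the last sum is at least $(p_j-v_j/4)^2$. We may therefore replace every $t_j$ by one. Substituting $\sum_jp_jy_j=1-s^2/m^2$ proves the lemma. ∎

### C.2 Matching circuits

Fixed points do not depend on the time constants, so we choose the time constants last.

**Lemma C.1.** *Consider a shared pool and a fixed point with $m\le1$. Suppose that, for some set $S$ of indices,*

$$
\chi_S:=\frac{s^2}{m^2}+m\,(w\odot y)_S^\top(L_{SS})^{-1}v_S<0.
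$$

*Set $\tau_{y,i}=t$ for $i\notin S$, and set all other time constants to one. For large $t$, the Jacobian has a positive eigenvalue.*

*Proof.* For fixed $\lambda>0$, the matrix $(\lambda T+L)^{-1}$ tends to $(\lambda I+L_{SS})^{-1}\oplus0$ as $t\to\infty$. Choosing first $\lambda$ small and then $t$ large gives $\chi(\lambda)<0$. Since $\chi$ is continuous on $[0,\infty)$ and tends to $+\infty$, it has a positive zero. ∎

**Uniform pool.** Fix $\kappa>1$. Take $m=\sqrt{2s}$, $\theta=\kappa m$, $R=Q_\theta$ and

$$
y=\sqrt{1-s/2}\,\big(\cos\tfrac\theta2,\,-\sin\tfrac\theta2\big),\qquad u=Ly.
$$

This is a fixed point with $v=(y_1,-y_2)$, and

$$
\|u\|^2=(1-s/2)(m^2+g\vartheta^2)\sim2(1+\kappa^2)s.
$$

Since $\vartheta^4\|u\|^2=O(s^3)$, Lemma B.1 shows that it is unique for small $s$. For $S=\{2\}$,

$$
\chi_S=\frac s2-\frac{m(1-s/2)\sin^2(\theta/2)}{1-g\cos\theta}=\frac s2\big(1-\kappa^2+o(1)\big)<0.
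$$

Lemma C.1 makes the fixed point unstable. Letting $\kappa\downarrow1$ gives $U(s)\le(2+o(1))\sqrt s$.

**Weighted pool.** Fix $q>\sqrt6$ and $\delta>0$. Take

$$
w=(1,0,0),\qquad\hat u=(\sqrt2,q,\delta),\qquad u=s\hat u,\qquad R=e^{sK},\qquad Kx=\frac3\delta\,\hat u\times x.
$$

For small $s$, $R$ is a rotation about $u$ whose only real eigenvalue is one. Hence $L$ is invertible and $y(m)=u/m$ for all $m>0$. The only fixed point is the normalization fixed point, with $m=\sqrt3\,s$ and $y=v=\hat u/\sqrt3$.

For $S=\{1,2\}$, as $s\to0$,

$$
\frac{L_{SS}}{s}\longrightarrow\begin{pmatrix}\sqrt3&3\\-3&\sqrt3\end{pmatrix},\qquad
\chi_S\longrightarrow\frac13+\frac{\sqrt2(\sqrt6-3q)}{12\sqrt3}=\frac{6-\sqrt6\,q}{12}<0.
$$

Lemma C.1 applies, and $\|u\|^2=(2+q^2+\delta^2)s^2$. Letting $q\downarrow\sqrt6$ and $\delta\downarrow0$ gives $U(s)\le(2\sqrt2+o(1))s$. This completes the proof of Theorem 5.2. ∎

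## Appendix D. Arbitrary normalization weights

*Proof of Theorem 5.3.* Let $m\in\mathcal Q=[s,3s/2]^n$, $g_i=1-m_i$ and $\operatorname{Re}\lambda\ge0$. Suppose $(\lambda T+L)x=f$. Taking the real part of the inner product with $G^{-1}x$ and using $\|R\|\le1$ gives

$$
\sum_i\frac{m_i}{g_i}|x_i|^2\le\operatorname{Re}\sum_i\frac{\bar x_if_i}{g_i}.
$$

Completing the square,

$$
\sum_i\frac{|m_ix_i-f_i/2|^2}{m_ig_i}\le\frac14\sum_i\frac{|f_i|^2}{m_ig_i}.
$$

If $s\le2/5$, then $s\le m_i\le1-s$, and all the $m_ig_i$ lie in $[s(1-s),\frac32s(1-s)]$. If $2/5<s\le1/2$, they lie in $[3/16,1/4]$. Therefore

$$
\|Mx-f/2\|\le c\|f\|,\qquad c=\begin{cases}\sqrt{3/8},&s\le2/5,\\ \sqrt{1/3},&2/5<s\le1/2.\end{cases}\tag{16}
$$

In particular, $\lambda T+L$ is invertible.

Define

$$
y=L^{-1}u,\qquad r=My,\qquad\Phi_i(m)=\Big(s^2+\sum_jW_{ij}r_j^2\Big)^{1/2}.
$$

By Eq. 16, $\|r\|^2\le(\frac12+c)^2s^2\le\frac54s^2$, so $\Phi$ maps $\mathcal Q$ into itself. Its fixed points are the solutions of Eq. 2 in $\mathcal Q$. Also $\|GR\|\le1-s$, so $\|v\|\le\|y\|\le\|u\|/s\le1$.

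Given $\mu\in\mathbb C^n$, let $f=-v\odot\mu$ and let $\xi$ solve Eq. 3. Since $y=u+Gv$,

$$
M\xi+y\odot\mu=(M\xi-f/2)+(M-I/2)f+u\odot\mu.
$$

The norm of this vector is at most $(c+\max_i|m_i-\frac12|+s)\|\mu\|_\infty$. In the two cases of Eq. 16, the coefficient is at most $\sqrt{3/8}+\frac12$ and $\sqrt{1/3}+\frac34$, respectively. Both are below $4/3$. By Cauchy–Schwarz, $W_{ij}\le1$ and $\Phi_i\le3s/2$,

$$
\frac1{\Phi_i}\Big|\sum_jW_{ij}r_j(m_j\xi_j+y_j\mu_j)\Big|\le\frac{\sqrt{\Phi_i^2-s^2}}{\Phi_i}\cdot\frac43\|\mu\|_\infty\le\frac{4\sqrt5}{9}\|\mu\|_\infty,\tag{17}
$$

and $4\sqrt5/9<1$.

For $\lambda=0$ and real $\mu$, the left side of Eq. 17 is the absolute value of the derivative of $\Phi_i$ in the direction $\mu$. Thus $\Phi$ is a contraction of the convex set $\mathcal Q$ in the maximum norm, and it has a unique fixed point there.

At this fixed point, Eqs. 4 and 17 force $\mu=0$ whenever $\operatorname{Re}\lambda\ge0$, because $|1+\lambda\tau_{a,i}|\ge1$. Eq. 3 then gives $\xi=0$. Hence every eigenvalue has negative real part.

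Finally, Algorithm 1 of [4] alternates $y\leftarrow L^{-1}u$ and $a\leftarrow s^2\mathbf 1+W(y^2\odot a)$, which is the iteration $m\leftarrow\Phi(m)$. Its initial value $a=s^2\mathbf 1+W(Ru)^2$ has entries in $[s^2,2s^2]$. It therefore starts in $\mathcal Q$ and converges geometrically. ∎
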